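# The Price of Asymptotic Optimality of Cross-Validation for Fixed-Dimension Gaussian Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularized least squares with a fixed number of parameters, leave-one-out and generalized cross-validation (CV) are known to be asymptotically optimal: their hyper-parameter converges to the one with the smallest risk. CV with a fixed number $r$ of folds in general is not. We study the risk of the tuned estimator itself, under Gaussian noise and in the worst case over a sufficiently large ball of parameters, and find the opposite ranking. For any nonsingular limiting design and any finite set of at least two kernels, the selection error and the regret of every hyper-parameter estimator, both in units of $n^{-2}$, have a product bounded away from zero. If the folds have comparable Gram matrices, $r$-fold CV attains this bound up to constants for all $4\le r\le n$: its selection error has order $r^{-1/2}$ and its regret has order $r^{1/2}$. Leave-one-out and generalized CV can therefore lose order $n^{-3/2}$ against least squares, although the best kernel gains at most order $n^{-2}$. The upper bounds extend to all compact kernel families once $r$ exceeds a threshold depending on the dimension. For commuting families we characterize when the conflict occurs at generic parameters. For balanced folds, and enough of them, we obtain the exact second-order risk of $r$-fold CV without any smoothness of the kernel family.

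## 1 Introduction

Let the data follow the linear model
$$y=X\beta+\varepsilon,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is deterministic with full column rank, $\beta\in\mathbb R^p$ is unknown, and the entries of $\varepsilon$ are independent with mean zero and variance $\sigma^2$. A positive definite kernel matrix $K(\eta)$ with hyper-parameter $\eta\in\Omega$ defines the regularized least squares (RLS) estimator
$$\widehat\beta(\eta)=\big(X^TX+\sigma^2K(\eta)^{-1}\big)^{-1}X^Ty.\tag{2}$$
In practice one computes an estimate $\widehat\eta$, often by cross-validation (CV) over a grid, and reports $\widehat\beta(\widehat\eta)$.

### 1.1 Optimality Criteria

The loss and the risk at a given $\eta$ are
$$L_n(\eta)=n^{-1}\|X\widehat\beta(\eta)-X\beta\|^2,\qquad R_n(\eta)=EL_n(\eta).$$
They have been used to judge $\widehat\eta$ in three ways.

#### 1.1.1 First-order criteria

The classical theory compares the loss or the risk with its infimum through a ratio [3, 4]. Sharp oracle inequalities such as that of [5] have a remainder of order $\sigma^2/n$. For fixed $p$ and $\eta$, regularization changes the risk only by $O(n^{-2})$, which these criteria do not resolve.

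#### 1.1.2 The risk function at the estimated hyper-parameter

Mu, Chen and Ljung [1, 2] call $\widehat\eta$ asymptotically optimal (a.o.) if it converges to the limit of the minimizers of $R_n$. This controls $R_n(\widehat\eta)$ at the scale $n^{-2}$. They conclude in [1] that generalized CV (GCV), leave-one-out CV (LOOCV) and $r$-fold CV (RFCV) with $r\to\infty$ are a.o., the last two in the sense of stationary points, while RFCV with fixed $r$ in general is not.

#### 1.1.3 The risk of the tuned estimator

A user incurs $EL_n(\widehat\eta)$. This differs from $ER_n(\widehat\eta)$ because tuning and fitting use the same data. The difference is closely related to the excess degrees of freedom of [6, 7], and the contribution of discontinuities to degrees of freedom is computed in [8]. Ju, Wahlberg and Hjalmarsson [9] find the $n^{-2}$ term of the mean squared error at a fixed $\beta$ when $\widehat\eta$ is a smooth function of the least squares (LS) estimate. Their result does not cover RFCV, grids, or uniformity in $\beta$.

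### 1.2 Problem Statement

We ask whether the a.o. methods are also the better ones in terms of $EL_n(\widehat\eta)$. For grid search, in the worst case over $\beta$, they are not. Accuracy in selecting $\eta$ has an unavoidable cost in the risk of the tuned estimator. RFCV pays the smallest possible cost up to a constant, and $r$ determines its position on this trade-off.

The lower bound is a second-order relative of the conflict between consistent model selection and maximal risk [10, 11]. Here, however, all candidates have the same dimension and the same first-order risk. The upper bound holds because the folds inject noise that is independent of the LS estimate, much as in randomized GCV [12]. The idea that a random linear perturbation stabilizes a nonconvex minimization is borrowed from online learning [13].

On the number of folds, the guarantees of [14] for density estimation improve as it grows. Simulations in [15] favor five folds over LOOCV for subset selection, which is an unstable procedure. The effect found here occurs for the stable linear estimator (2).

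Section 2 defines the criteria and Section 3 describes the CV methods. Section 4 states the main results, Section 5 gives two examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Definition of the Optimality Criteria

**Assumption 1.**

1. The dimension $p$ is fixed and $\Sigma_n=X^TX/n\to\Sigma\succ0$.
2. $\varepsilon\sim N(0,\sigma^2I_n)$.
3. $\Omega$ is compact, and $K(\eta)$ is continuous and positive definite on $\Omega$.

A hyper-parameter estimator is any $\Omega$-valued measurable function of $y$ and, possibly, of an independent randomization. Fix a compact set $\mathcal B\subset\mathbb R^p$.

**Definition 1.** The *selection error* and the *regret* of $\widehat\eta$ are
$$e_n(\beta)=\frac{n^2}{\sigma^2}\Big(ER_n(\widehat\eta)-\min_\Omega R_n\Big),\qquad \rho_n(\beta)=\frac{n^2}{\sigma^2}\Big(EL_n(\widehat\eta)-\min_\Omega R_n\Big).$$
Their worst-case values are $\mathcal E_n=\sup_{\mathcal B}e_n$ and $\mathcal R_n=\sup_{\mathcal B}\rho_n$. The estimator is *a.o. at* $\beta$ if $e_n(\beta)\to0$.

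We use the normalized quantities
$$\theta=\sigma^{-1}\Sigma_n^{1/2}\beta,\qquad P=\sigma^2\Sigma_n^{-1/2}K(\eta)^{-1}\Sigma_n^{-1/2},\qquad z=\sigma^{-1}\Sigma_n^{1/2}\widehat\beta_{\rm LS}=\theta+\xi/\sqrt n,$$
where $\xi\sim N(0,I_p)$. Let $\mathcal P_n$ be the set of these matrices $P$, let $\mathcal P$ be its limit, and let $\widehat P$ correspond to $\widehat\eta$. In limits, $\theta$ is computed with $\Sigma$. Put
$$W(P,\theta)=\|P\theta\|^2-2\operatorname{Tr}P.$$

**Proposition 1.** *Under Assumption 1, uniformly in $\eta$, $\theta$ and the estimator,*
$$n^2\sigma^{-2}R_n(\eta)=np+W(P,\theta)+O\big((1+\|\theta\|^2)/n\big),\tag{3}$$
$$\rho_n(\beta)=\omega_n(\theta)+O(1+\|\theta\|^2),\tag{4}$$
*where, with $m(\theta)=E_\theta\widehat P$,*
$$\omega_n(\theta)=-2\sqrt n\,E[\xi^T\widehat P\theta]=-2\sum_{i,j}\theta_j\frac{\partial m_{ij}}{\partial\theta_i}.\tag{5}$$
*In particular $\rho_n=O(\sqrt n)$ uniformly on $\mathcal B$.*

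**Remark 1.** By (3) and compactness, $e_n(\beta)\to0$ exactly when the distance from $\widehat\eta$ to the minimizers of the limiting $W$ tends to zero in probability. So Definition 1 agrees with the definition of a.o. in [1].

Below, $c$ and $C$ are positive constants that do not depend on $n$, on $r$, on $\beta\in\mathcal B$ or on the estimator. Inequalities are asserted for $n\ge n_0$, where $n_0$ has the same property. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Brief Review of the CV Methods

Partition $\{1,\dots,n\}$ into $r\ge2$ fixed folds $s$. Let $X_s,y_s$ be the rows in fold $s$, and let $\widehat\beta_{s^c}(\eta)$ be (2) computed without them. RFCV and GCV minimize, respectively,
$$\sum_s\|y_s-X_s\widehat\beta_{s^c}(\eta)\|^2\qquad\text{and}\qquad\frac{\|y-X\widehat\beta(\eta)\|^2}{(1-\operatorname{Tr}M(\eta)/n)^2},$$
where $M(\eta)=X(X^TX+\sigma^2K(\eta)^{-1})^{-1}X^T$. LOOCV is RFCV with $r=n$. Any measurable choice of global minimizer is allowed.

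Put $\Gamma_s=(X^TX)^{-1/2}X_s^TX_s(X^TX)^{-1/2}$, so that $\sum_s\Gamma_s=I$. The folds are *balanced* if $\Gamma_s=I/r$ for all $s$.

**Assumption 2.** For a constant $C_0$,
$$\max_s\|\Gamma_s\|\le C_0/r,\qquad\sum_s\|\Gamma_s-I/r\|^2\le C_0/n.$$

**Remark 2.** Assumption 2 holds for balanced folds, such as replications of one experiment. If the rows of $X$ are bounded, it holds for LOOCV. With bounded rows it also holds for a random partition into equal folds with probability $1-O(1/C_0)$, because the sum has expectation $O(1/n)$. Risks are always computed for the given folds. Statements about GCV do not need Assumption 2.

**Proposition 2.** *Under Assumptions 1 and 2, for $\beta\in\mathcal B$ and $2\le r\le n$, the RFCV choice $\widehat P$ minimizes*
$$\|P\theta\|^2-2\operatorname{Tr}(PT)+h(P)\tag{6}$$
*over $\mathcal P_n$. The random symmetric matrix $T$ is independent of $\xi$ and satisfies*
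$$ET=I+O(n^{-1/2}),\qquad E\|T-ET\|_F^2\le C/r.$$
*The random function $h$ has Lipschitz constant at most $CN/\sqrt n$, where $N\ge1+\|\xi\|^2$ and $EN^2\le C$. The same holds for GCV with $r=n$ and $T=I$.*

## 4 Main Results

### 4.1 Upper Bounds for Arbitrary Kernel Families

Let $d$ be the dimension of the affine hull of $\{K(\eta)^{-1}:\eta\in\Omega\}$. Thus $d\le p(p+1)/2$, and $d=1$ for ridge regression.

**Theorem 1.** *Under Assumptions 1 and 2, RFCV with $2d+2\le r\le n$ satisfies*
$$\mathcal E_n\le C/\sqrt r,\qquad\sup_{\mathcal B}|\rho_n|\le C\sqrt r.\tag{7}$$
*The constant depends on the kernel family only through $\sup_\Omega\|K(\eta)^{-1}\|$. For a finite family, (7) holds for all $4\le r\le n$, with $C$ depending also on the number of kernels. GCV satisfies (7) with $r=n$.*

**Remark 3.** The first statement needs no smoothness, convexity or uniqueness of the best kernel. Its constant does not grow with the number of hyper-parameters or grid points.

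### 4.2 The Trade-off for Finite Kernel Families

**Theorem 2.** *Suppose Assumption 1 holds and the family $\{K(\eta)\}$ is finite with at least two elements. There is a radius $b_0$, depending on $\Sigma$, $\sigma$ and the kernels, such that the following hold whenever $\mathcal B\supset\{\|\beta\|\le b_0\}$.*

1. *Every hyper-parameter estimator satisfies $\mathcal E_n\mathcal R_n\ge c$.*
2. *Every estimator that is a.o. at almost every $\beta\in\mathcal B$ has $\mathcal R_n\to\infty$.*

Theorems 1 and 2 together determine both quantities for CV.

**Corollary 1.** *Under the conditions of Theorem 2 and Assumption 2, RFCV satisfies*
$$\mathcal E_n\asymp r^{-1/2},\qquad\mathcal R_n\asymp r^{1/2}\qquad\text{uniformly in }4\le r\le n.$$
*For LOOCV and for GCV,*
$$\sup_{\beta\in\mathcal B}\big(EL_n(\widehat\eta)-\sigma^2p/n\big)\asymp n^{-3/2}.$$

**Remark 4.** The risk of LS is $\sigma^2p/n$, and by (3) the best kernel improves on it by at most $O(n^{-2})$. The worst-case harm done by LOOCV and GCV thus exceeds this benefit by a factor of order at least $\sqrt n$.

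**Remark 5.** These are worst-case statements. The lower bound is attained near parameters where two kernels are equally good. By (4) and (5), the average of $\rho_n$ against a fixed smooth weight with compact support stays bounded for every estimator.

### 4.3 A Dichotomy for Commuting Kernel Families

Suppose that $X^TX=n\Sigma$ and that the matrices in $\mathcal P$ commute, and fix a common orthonormal eigenbasis. Call $\beta$ *generic* if no coordinate of $\theta$ in this basis vanishes. Call it a *tie* if $W(\cdot,\theta)$ has more than one minimizer in $\mathcal P$. The following condition is a form of Fan's convex-likeness [16].

**(C)** For all $P_1,P_2\in\mathcal P$ there is $P\in\mathcal P$ with $P^2\preceq\frac12(P_1^2+P_2^2)$ and $\operatorname{Tr}P\ge\frac12\operatorname{Tr}(P_1+P_2)$.

**Theorem 3.** *In this setting let Assumption 1 hold. For RFCV let also Assumption 2 hold and $2d+2\le r\le n$.*

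1. *Condition (C) holds if and only if there is no generic tie.*
2. *If (C) holds and all points of $\mathcal B$ are generic, then $\mathcal R_n\le C$ for RFCV and GCV.*
3. *If the interior of $\mathcal B$ contains a generic tie, then every estimator has $\mathcal R_n\ge c/\mathcal E_n-C$, and every estimator that is a.o. throughout $\mathcal B$ has $\mathcal R_n\to\infty$. RFCV has $c\sqrt r-C\le\mathcal R_n\le C\sqrt r$, and so has GCV with $r=n$.*

**Remark 6.** Every convex $\mathcal P$ satisfies (C). This includes ridge regression over an interval.

Condition (C) fails for $\Sigma=I$, $p\ge3$ and $P=a\operatorname{diag}(t,\dots,t^p)$ with $(a,t)\in[a_1,a_2]\times[t_1,t_2]$, where $a_1>0$ and $1\le t_1<t_2$. This is the exponentially decaying diagonal kernel. Take $P_1,P_2$ at $(a_1,t_1)$ and $(a_1,t_2)$, and put $\bar t^2=(t_1^2+t_2^2)/2$. The first requirement in (C) gives $at\le a_1\bar t$, hence $at^k\le a_1\bar t^k$ for all $k$. The second requirement then fails, since $u\mapsto\sum_{k=1}^pu^{k/2}$ is strictly convex for $u\ge1$. So the conflict is not confined to grids.

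### 4.4 The Exact Second-Order Risk of RFCV

Let $(r-1)S$ have the Wishart distribution with $r-1$ degrees of freedom and scale $I_p$. Put
$$P_S=\arg\min_{P\in\mathcal P}\big\{\|P\theta\|^2-2\operatorname{Tr}(PS)\big\},\qquad V=(r-1)I-(r-p-2)S^{-1}.$$

**Theorem 4.** *Suppose Assumption 1 holds, the folds are balanced and $r\ge p+3$ is fixed. Then $P_S$ is almost surely unique. Uniformly on $\mathcal B$, RFCV satisfies $e_n\to EW(P_S,\theta)-\min_{\mathcal P}W(\cdot,\theta)$ and*
$$\frac{n^2}{\sigma^2}\Big(EL_n(\widehat\eta)-\frac{\sigma^2p}{n}\Big)\to\Psi_r(\theta):=E\big[W(P_S,\theta)+\theta^TP_S^2V\theta\big].\tag{8}$$
*If every matrix in $\mathcal P_n$ is a multiple of $I$, the same holds for each fixed $r$ with $p(r-1)\ge3$, with*
$$V=\Big(r-1-\frac{p(r-1)-2}{\operatorname{Tr}S}\Big)I.$$

## 5 Two Examples

The examples are analytical and involve no simulation.

### 5.1 Two Kernels

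Let $\mathcal P=\{P_1,P_2\}$ and $\Delta=P_1-P_2$. Define
$$D(\theta)=W(P_1,\theta)-W(P_2,\theta),\qquad J(\theta)=\nabla D(\theta)^T\Delta\theta.$$
Suppose the maximum $J^*$ of $J$ over the points of $\mathcal B$ with $D=0$ is positive and is attained in the interior of $\mathcal B$. This holds for two ridge parameters and a large ball.

**Proposition 3.** *Under Assumption 1, every estimator with $\mathcal E_n\to0$ has $\liminf_n\mathcal E_n\mathcal R_n\ge J^*/8$. RFCV with balanced folds has*
$$\lim_{r\to\infty}\lim_{n\to\infty}\mathcal E_n\mathcal R_n=J^*\sqrt{2/\pi}\,\max_{u>0}u\Pr\{N(0,1)>u\}\approx0.1356\,J^*.$$

In this limit RFCV is within about 8.5% of a bound that applies to all estimators.

### 5.2 Ridge Regression on a Dyadic Grid

**Proposition 4.** *Let the noise be Gaussian, $X^TX=nI$ with bounded rows, and $p\ge20$ fixed. Let $\mathcal B=\{a\le\|\beta\|\le b\}$ with $b\ge2a>0$. Choose the ridge parameter from $\{2^j:|j|\le j_0\}$, where $j_0$ is fixed and sufficiently large. For all large $n$, five-fold CV with balanced folds satisfies*
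$$EL_n(\widehat\eta)\le\frac{\sigma^2p}{n}-0.09\,\frac{\sigma^4p^2}{n^2\|\beta\|^2}\qquad\text{for every }\beta\in\mathcal B.$$
*LOOCV and GCV each have $EL_n(\widehat\eta)\ge\sigma^2p/n+cn^{-3/2}$ for some $\beta\in\mathcal B$.*

## 6 Conclusions

For fixed $p$, Gaussian noise and a finite grid of kernels, asymptotic optimality forces an unbounded worst-case second-order regret. With comparable folds, RFCV realizes the best order of the trade-off between selection error and regret for every $r\ge4$. The fluctuation that keeps a fixed number of folds from being a.o. is also what keeps its regret bounded. We have not characterized the conflict for continuous non-commuting families, and we have not treated non-Gaussian noise.

## Appendix A: Proofs of the Results

### A.1 Proof of Proposition 1

In normalized coordinates the RLS estimate is $z-Az/n$, where $A=P(I+P/n)^{-1}=P+O(1/n)$. Its squared distance from $\theta$ is $L_n/\sigma^2$. Expanding the square gives
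$$n^2\sigma^{-2}EL_n(\widehat\eta)-np=E\big[\|\widehat Az\|^2-2\xi^T\widehat A\xi\big]-2\sqrt n\,E[\xi^T\widehat A\theta].\tag{A1}$$
For a constant $\widehat\eta$ this yields (3), and in general it yields (4). The score for $\theta$ is $\sqrt n\,\xi$, which gives the second equality in (5). ∎

Integrating (5) by parts against a Lipschitz function $\varphi$ with compact support, or a smooth one with Gaussian decay, gives
$$\int\varphi\,\omega_n\,d\theta=2\kappa(\varphi,m),\qquad\kappa(\varphi,m):=\int\big(\nabla\varphi^Tm\theta+\varphi\operatorname{Tr}m\big)\,d\theta.\tag{A2}$$

### A.2 Proof of Proposition 2

Put $U=X(X^TX)^{-1/2}$, $\zeta=(I-UU^T)\varepsilon/\sigma$ and $g_s=U_s^T\zeta_s$. Then $\zeta$ is independent of $\xi$, and $\sum_sg_s=0$. Let
$$\tau=\frac r{r-1},\qquad\delta_s=\|\Gamma_s-I/r\|\le\sqrt{C_0/n},\qquad H_s=(I-\Gamma_s)^{-1}=\tau I+O(\delta_s).$$
Since $y/\sigma=\sqrt n\,Uz+\zeta$, the validation residual in fold $s$, divided by $\sigma$, is $\zeta_s+U_sv_s$ with
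$$v_s=(I-\Gamma_s+P/n)^{-1}\Big(g_s+\frac{Pz}{\sqrt n}\Big)=H_sg_s+Q_s\Big(\frac z{\sqrt n}-\frac{H_sg_s}n\Big),$$
where $Q_s=(I-\Gamma_s+P/n)^{-1}P$. Use $I+\Gamma_sH_s=H_s$ and drop the terms that do not involve $P$. Then $n/\sigma^2$ times the criterion becomes
$$\sum_s\Big[2\sqrt n\,g_s^TH_sQ_sz-2g_s^TH_sQ_sH_sg_s+\big\|\Gamma_s^{1/2}Q_s\big(z-H_sg_s/\sqrt n\big)\big\|^2\Big].\tag{A3}$$
With $\operatorname{sym}$ denoting the symmetric part, define
$$u=\sqrt n\sum_sH_s^2g_s,\qquad T=\tau^{-2}\operatorname{sym}\Big(\sum_sH_sg_sg_s^TH_s^2-\theta u^T\Big),$$
$$N=1+\|\xi\|^2+\|u\|^2+\sum_s\|g_s\|^2.$$

We have $H_sQ_s=H_s^2P+n^{-1}G(\Gamma_s,P)$, where $G$ is smooth with derivatives bounded uniformly in $n$. In the first term of (A3) we may subtract $G(I/r,P)$, because $\sum g_s=0$. The contribution of $G$ to that term therefore has Lipschitz constant at most $Cn^{-1/2}\|z\|\sum\delta_s\|g_s\|\le CN/n$. In the third term we use $Q_s=\tau P+O(n^{-1/2})$, which also holds for the derivative in $P$, together with $\sum\|\Gamma_s\|\le C_0$. Up to functions with Lipschitz constant $CN/\sqrt n$, the three terms are thus
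$$2u^TP\theta,\qquad-2\sum_sg_s^TH_s^2PH_sg_s,\qquad\tau^2\|P\theta\|^2.$$
Division by $\tau^2$ gives (6).

Since $u=\sqrt n\sum(H_s^2-\tau^2I)g_s$ and $\operatorname{Cov}\zeta\preceq I$,
$$E\|u\|^2\le Cn\sum_s\delta_s^2\|\Gamma_s\|\le C/r.$$
Also $E\sum\|g_s\|^2\le p$. So $N-1$ is a nonnegative Gaussian quadratic form with bounded mean, and $EN^2\le C$. From $Eg_sg_s^T=\Gamma_sH_s^{-1}$ we get $ET=\tau^{-2}\sum\Gamma_sH_s^2=I+O(n^{-1/2})$.

For symmetric $\Delta$ with $\|\Delta\|_F=1$, the variable $\operatorname{Tr}(\Delta T)$ is a polynomial of degree at most two in $\varepsilon/\sigma$. Its quadratic part has the matrix
$$B_\Delta=(I-UU^T)\operatorname{blockdiag}(U_sM_sU_s^T)(I-UU^T),\qquad M_s=\tau^{-2}\operatorname{sym}(H_s^2\Delta H_s).\tag{A4}$$
Here $\|B_\Delta\|_F^2\le C\sum\|\Gamma_s\|^2\le C/r$. The linear part has variance at most $CE\|u\|^2$. This proves the variance bound.

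The GCV criterion is proportional to
$$\big(n\|\zeta\|^2+\|Az\|^2\big)\Big(1+\frac{\operatorname{Tr}A}{n(n-p)}\Big)^{-2}.$$
Expanding it gives (6) with $T=I$ and $N=1+\|\xi\|^2+\sqrt n\,\big|\|\zeta\|^2/(n-p)-1\big|$. ∎

### A.3 Proof of Theorem 1

By (6),
$$W(\widehat P,\theta)-\min_{\mathcal P_n}W(\cdot,\theta)\le C\big(\|T-I\|_F+N/\sqrt n\big).$$
Taking expectations and using (3) bounds $\mathcal E_n$.

Let $k_0$ be the constant of Lemma B3. For $r>n/k_0$ and for GCV, the regret bound follows from Proposition 1. Now let $r\le n/k_0$. Let $P^0$ be a minimizer of (6) with $h=0$, chosen as a measurable function of $T$. It is independent of $\xi$, so
$$|\omega_n|=2\sqrt n\,\big|E[\xi^T(\widehat P-P^0)\theta]\big|\le C\sqrt n\,E\big[\|\xi\|\,\|\widehat P-P^0\|_F\big].\tag{A5}$$

Let $t\in\mathbb R^d$ be the coordinate vector of $T$ defined before Lemma B1. By Lemma B3, we can apply Lemma B2 to $Y=\sqrt r(t-Et)$ and $Z=N$. Hence the measure $E[e^{cN};\,t\in dx]$ has density at most
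$$Cr^{d/2}\exp\big(-c\sqrt r\,\|x-Et\|\big).\tag{A6}$$
Integrate the second difference $\nabla_a^2\Phi(x;\delta)$ of Lemma B1 against (A6), first in $x_a$ and then in the other $d-1$ variables. This gives
$$E\big[e^{cN}\nabla_a^2\Phi(t;\delta)\big]\le C\delta^2\sqrt r.$$
On the event $k-1\le N<k$ we have $\|\xi\|\le k$, and $h$ is Lipschitz with constant $\ell_k=Ck/\sqrt n$. Lemma B1 therefore yields
$$E\big[\|\xi\|\,\|\widehat P-P^0\|_F\big]\le\sum_{k\ge2}\frac{k\,e^{-c(k-1)}}{\ell_k}\sum_{a=1}^dE\big[e^{cN}\nabla_a^2\Phi(t;\sqrt d\,\ell_k)\big]\le C\sqrt{r/n}.\tag{A7}$$
Together with (A5) and (4), this proves (7). The family entered the constants only through $\sup\|P\|$ and $d\le p(p+1)/2$.

For a finite family, consider the event $\widehat P=P_j\ne P_k=P^0$. On it, these matrices also minimize their respective criteria over $\{P_j,P_k\}$. Apply (A7) to this pair, for which $d=1$, and sum over the pairs. ∎

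### A.4 Proof of Theorem 2

Let $P_1,P_2,\dots$ be the elements of $\mathcal P$. Put $W_j=W(P_j,\cdot)$ and $W^*=\min_jW_j$. For $j\ne k$ the polynomial $D_{jk}=W_j-W_k$ is nonzero, so the minimizer $P^*(\theta)$ is unique almost everywhere. Label the kernels so that $P^*\ne P_1$ on a set of positive measure. Let $\phi$ be the density of $N(0,P_1^{-1})$. Then
$$\gamma:=\int\phi\,(W_1-W^*)>0.$$
A subscript $n$ marks the same objects formed from $\mathcal P_n$.

*Step 1: the regret is bounded away from zero.* The RLS estimator with the first kernel is the Bayes estimator for the prior $\phi_n$. By (3), every estimator therefore has $\int\phi_n\rho_n\ge\gamma-o(1)$. Let $\psi$ be a smooth cutoff that equals one for $\|\theta\|\le b$ and zero for $\|\theta\|\ge b+1$. By (4) and (A2),
$$\Big|\int\phi_n(1-\psi)\rho_n\Big|\le C\int_{\|\theta\|\ge b}\phi_n\,(1+\|\theta\|^2)\le\gamma/4$$
for large $b$. Hence $\mathcal R_n\ge\gamma/2$ if $b_0$ is large.

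*Step 2: a test function.* We have $\nabla\phi=-\phi P_1\theta$ and $\int\phi W_1=-\int\phi\|P_1\theta\|^2$. Completing the square gives
$$2\kappa(\phi,P^*)=\gamma+\int\phi\,\|(P^*-P_1)\theta\|^2>0.$$

Suppose $D_{jk}$ and $\nabla D_{jk}$ have a common zero. Then $\operatorname{Tr}P_j=\operatorname{Tr}P_k$, and the common zeros form $\ker(P_j^2-P_k^2)$. The matrix $P_j^2-P_k^2$ cannot be semidefinite: operator monotonicity of the square root and the equal traces would give $P_j=P_k$. So its kernel has codimension at least two.

Cutting $\phi$ off in a $\delta$-neighborhood of such a subspace changes $\kappa$ by $O(\delta)$. After also cutting off at infinity, we obtain a smooth $\varphi_0\ge0$ with compact support $\mathcal K$ such that $\kappa(\varphi_0,P^*)=2\kappa_0>0$ and $|D_{jk}|+\|\nabla D_{jk}\|>0$ on $\mathcal K$ for all $j\ne k$. Enlarge $b_0$ so that $\mathcal K$ corresponds to a subset of $\mathcal B$ for large $n$.

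By dominated convergence, $\kappa(\varphi_0,P_n^*)\ge\kappa_0$ for large $n$. Let $\Lambda_n(\theta)$ be the gap between the two smallest values $W_{j,n}(\theta)$. It is Lipschitz on $\mathcal K$, uniformly in $n$. The gradient condition on $\mathcal K$ persists for large $n$ and gives
$$\operatorname{vol}\{\theta\in\mathcal K:\Lambda_n\le2w\}\le Cw\qquad(w>0).\tag{A8}$$

*Step 3: localization at the ties.* Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\varphi=\varphi_0\,\chi(\Lambda_n/w)$. On the support of $\varphi_0-\varphi$ the matrix $P_n^*$ is locally constant. The integrand of $\kappa(\varphi_0-\varphi,P_n^*)$ is thus the divergence of a Lipschitz field with compact support, and its integral is zero. Hence $\kappa(\varphi,P_n^*)\ge\kappa_0$.

Since $\|m-P_n^*\|\le C\Pr_\theta(\widehat P\ne P_n^*)$, the relations (4), (A2) and (A8) give
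$$Cw\mathcal R_n\ge\int\varphi\rho_n\ge2\kappa_0-Cw-\frac Cw\int_{\mathcal K\cap\{w\le\Lambda_n\le2w\}}\Pr\nolimits_\theta(\widehat P\ne P_n^*)\,d\theta.\tag{A9}$$

If the estimator is a.o. almost everywhere, the last integral tends to zero for fixed $w$, by dominated convergence in the variable $\beta$. Letting $w\to0$ afterwards proves part 2.

For part 1 put $\bar e=\mathcal E_n+1/n$. By (3), the probability in (A9) is at most $C\bar e/w$. So the right side of (A9) is at least $2\kappa_0-Cw-C\bar e/w$. Taking $w$ to be a large multiple of $\bar e$ gives $\mathcal R_n\ge c/\bar e$ when $\bar e$ is below a fixed constant. For larger $\bar e$ this follows from Step 1. Finally, $\mathcal R_n\le C\sqrt n$ forces $\bar e\ge c/\sqrt n$, so $\bar e\le2\mathcal E_n$. ∎

Corollary 1 follows from (7), from $\mathcal E_n\mathcal R_n\ge c$ and from (3).

### A.5 Proof of Theorem 3

Work in the common eigenbasis. For $P_1,P_2\in\mathcal P$ put
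$$\bar P=\tfrac12(P_1+P_2),\qquad\widetilde P=\big(\tfrac12(P_1^2+P_2^2)\big)^{1/2},\qquad\delta=\|P_1-P_2\|_F.$$
Then $\widetilde P\succeq\bar P$ and $\operatorname{Tr}(\widetilde P-\bar P)\asymp\delta^2$. Write $x_i=\theta_i^2$, and define the concave function
$$F(x)=\min_{P\in\mathcal P}\Big(\sum_ix_iP_{ii}^2-2\operatorname{Tr}P\Big).$$

*Part 1.* Suppose (C) holds and let $P$ be the matrix it provides. The numbers $\operatorname{Tr}(\widetilde P-P)$ and $\operatorname{Tr}(P-\bar P)$ are nonnegative and sum to $\operatorname{Tr}(\widetilde P-\bar P)$. Since $P\preceq\widetilde P$, this gives $\|P-\bar P\|_F\le C\delta^2$. Uniformly on compact sets of generic points, it also gives
$$\tfrac12W(P_1,\theta)+\tfrac12W(P_2,\theta)-W(P,\theta)=\theta^T(\widetilde P^2-P^2)\theta+2\operatorname{Tr}(P-\bar P)\ge c\delta^2.\tag{A10}$$
This excludes generic ties.

Conversely, suppose there is no generic tie. Then $F$ is differentiable on $(0,\infty)^p$, with $\partial_iF=P_{ii}^2$ at the minimizer $P$. The function
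$$F_0(x)=F(x)-\sum_ix_i\widetilde P_{ii}^2+2\operatorname{Tr}\bar P$$
is nonpositive. For $\alpha>0$, the function $F_0(x)+\alpha\sum_i(\log x_i-x_i)$ therefore attains its maximum on $(0,\infty)^p$. At that point the minimizer $P$ satisfies $P_{ii}^2-\widetilde P_{ii}^2=\alpha(1-1/x_i)\le\alpha$. Moreover, $F_0\le0$ gives
$$2\operatorname{Tr}(P-\bar P)\ge\alpha\sum_i(x_i-1)\ge-\alpha p.$$
Any limit point of $P$ as $\alpha\to0$ verifies (C).

*Part 2.* Let $f(P)=\|P\theta\|^2-2\operatorname{Tr}(PT)$, and let $t_I$ be the coordinate vector of $I$. Replacing $W$ by $f$ changes the left side of (A10) by at most $C\delta^2\|t-t_I\|$. Take $P_1=P^0$ and $P_2=\widehat P$. On the event $\|t-t_I\|\le c_1$, with $c_1$ small, the inequality $f(P)\ge f(P^0)$ then gives
$$c\delta^2\le f(\widehat P)-f(P^0)\le CN\delta/\sqrt n.$$
This event contributes $O(1)$ to (A5).

Now consider its complement. If $r\le n/k_0$, restricting (A6) to it adds a factor $Ce^{-c\sqrt r}$ to (A7). If $r>n/k_0$, independence and Chebyshev's inequality bound its contribution to (A5) by $C\sqrt n/r$. For GCV the complement is empty. Thus $|\omega_n|\le C$, and (4) applies.

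*Part 3.* Let $x^0$ be the tie, and use $x$ as coordinates near it. By (5), $\omega_n=-4\sum_ix_i\partial_im_{ii}$. Consider the cube $x^0+w[-1,1]^p$ for small $w$. Let $\mathbf e_i$ be the coordinate vectors, and let $\operatorname{av}_i$ denote the average over the section $x_i=x_i^0$ of the cube. Averaging (4) over the cube gives
$$\mathcal R_n\ge\frac2w\sum_ix_i^0\operatorname{av}_i\big[m_{ii}(x-w\mathbf e_i)-m_{ii}(x+w\mathbf e_i)\big]-C.\tag{A11}$$

Let $P^\pm$ be independent draws of $\widehat P$ under the parameters $x\pm w\mathbf e_i$. Let $\gamma^\pm\ge0$ be the amounts by which their values of $W$ exceed $F(x\pm w\mathbf e_i)$. Using each draw as a candidate in the definition of $F(x)$, and adding, we get
$$w\big((P_{ii}^-)^2-(P_{ii}^+)^2\big)\ge F_i(x)-\gamma^--\gamma^+,$$
where $F_i(x)=2F(x)-F(x-w\mathbf e_i)-F(x+w\mathbf e_i)\ge0$. The diagonal entries are bounded above and away from zero, so
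$$P_{ii}^--P_{ii}^+\ge\big(cF_i(x)-C(\gamma^-+\gamma^+)\big)/w.\tag{A12}$$

As $w\to0$, the quotient $(F(x^0+wv)-F(x^0))/w$ converges uniformly on $[-1,1]^p$. Its limit is the minimum of $\sum_iv_iP_{ii}^2$ over the minimizers at $x^0$. This limit is concave, positively homogeneous and, because of the tie, not linear. If its second differences vanished on all the sections, it would be affine in each variable on the cube. It would then be a polynomial, and hence linear by homogeneity. Consequently $\sum_i\operatorname{av}_iF_i\ge cw$ for $w\le w_0$.

By (A11), (A12) and (3),
$$\mathcal R_n\ge c/w-C\bar e_w/w^2-C\qquad(w\le w_0),$$
where $\bar e_w$ is the average of $e_n+1/n$ over the boundary of the cube.

For an a.o. estimator, $\bar e_w\to0$ for each $w$, so $\mathcal R_n\to\infty$. In general $\bar e_w\le\bar e=\mathcal E_n+1/n\le C$. Take $w$ to be a large multiple of $\bar e$, or $w_0$ if that is smaller. This gives $\mathcal R_n\ge c/\bar e-C$, and $\bar e$ can be replaced by $\mathcal E_n$ as in A.4. Theorem 1 now gives the statements about CV. ∎

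### A.6 Proof of Theorem 4

For balanced folds, $H_s=\tau I$. The matrix $S=\tau\sum g_sg_s^T$ has the stated law and is independent of $\xi$. Dividing (A3) by $\tau^2$ gives exactly
$$\|A_1z\|^2-2\operatorname{Tr}(A_2S),\qquad A_1=P(I+\tau P/n)^{-1},\qquad A_2=A_1-\frac{\tau A_1^2}{2rn}.$$
Both $A_1$ and $A_2$ equal $P+O(1/n)$. The minimum $F_n(z,S)$ of this criterion is locally Lipschitz. Almost everywhere,
$$\nabla_SF_n=-2\widehat A_2,\qquad\nabla_zF_n=2\widehat A_1^2z.$$

The density of $S$ is proportional to $(\det S)^{(r-p-2)/2}e^{-(r-1)\operatorname{Tr}S/2}$, with logarithmic gradient $-V/2$. For $r\ge p+3$ it vanishes on the boundary of the positive definite cone, and $(1+\|S\|)\|V\|$ is integrable. Integration by parts in $S$, as in [17], gives $E[\widehat A_2\mid z]=-\frac14E[F_nV\mid z]$. Gaussian integration by parts in $z$ [18] then gives
$$-2\sqrt n\,E[\xi^T\widehat A_2\theta]=\tfrac12\sqrt n\,E[F_n\,\xi^TV\theta]=E[z^T\widehat A_1^2V\theta].$$
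The left side differs from the last term of (A1) by $O(n^{-1/2})$.

For fixed $\theta$, the minimum that defines $P_S$ is concave in $S$, hence differentiable almost everywhere. At such points every minimizer equals $-\frac12$ times the gradient, so $P_S$ is almost surely unique.

Let $\beta_n\to\beta$, and realize all experiments with the same pair $(\xi,S)$. Compactness and uniqueness give $\widehat P\to P_S$ almost surely. Dominated convergence in (3) and (A1) proves both limits along every such sequence, and hence uniformly on $\mathcal B$.

In the scalar case the criterion depends on $S$ only through $\operatorname{Tr}S\sim\chi^2_{p(r-1)}/(r-1)$. The same proof applies with this one-dimensional density. ∎

### A.7 Proof of Proposition 3

Let $\pi(\theta)$ be the probability of choosing the first kernel. Choose $\theta_n$ with $D_n(\theta_n)=0$ that converge to an interior maximizer of $J$ on the ties. This is possible because $\nabla D\ne0$ there. Along the curve $\theta(v)=e^{v\Delta_n}\theta_n$, equation (5) reads $\omega_n=-2\,d\pi/dv$. Hence
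$$\pi(\theta(-v))-\pi(\theta(v))\le v(\mathcal R_n+C).$$
Put $\bar e=\mathcal E_n+C/n$ and $v=4\bar e/J^*$. Then $D_n(\theta(\pm v))=\pm4\bar e(1+o(1))$. By (3), the wrong kernel is chosen at each endpoint with probability at most $1/4+o(1)$. Thus $v(\mathcal R_n+C)\ge1/2-o(1)$. Since $\mathcal R_n/n\to0$, the lower bound follows.

For RFCV, $P_S=P_1$ exactly when $Y:=2\operatorname{Tr}(\Delta(S-I))>D(\theta)$, up to a null set. The variable $Y$ has variance $s_r^2=8\|\Delta\|_F^2/(r-1)$. For $r\ge4$ it has a bounded continuous density $f_Y$. Integration by parts in $S$ gives $E[\chi(Y)V]=4\Delta\,E\chi'(Y)$ for smooth $\chi$ with $\chi$ and $\chi'$ bounded. In particular $EV=0$, and approximating an indicator yields
$$E[\theta^TP_S^2V\theta]=2J(\theta)f_Y(D(\theta)).$$

Normalized sums of i.i.d. variables with finite variance have densities converging uniformly to the normal density, provided one of these densities is bounded [19, Chapter VII]. The limiting selection error is $|D|$ times the probability of the wrong choice, and it is at most $s_r^2/|D|$. Therefore, as $r\to\infty$,
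$$s_r^{-1}\lim_n\mathcal E_n\to\max_{u>0}u\Pr\{N(0,1)>u\},\qquad s_r\lim_n\mathcal R_n\to\frac{2J^*}{\sqrt{2\pi}}.$$
Multiplying these limits completes the proof. ∎

### A.8 Proof of Proposition 4

Here $P=\eta I$. Put $x=\|\theta\|^2$ and $t=\operatorname{Tr}S$, so that $Et=p$ and $\operatorname{Var}t=p/2$. The limiting choice is the grid point nearest to $t/x$. For the infinite dyadic grid it equals $\lambda t/x$ with $2/3\le\lambda\le4/3$. The expression in (8) then satisfies
$$x\Psi_5=-p^2+E(\lambda t-p)^2+E\big[\lambda^2t\,(4(t-p)+2)\big].$$
We have
$$|\lambda^2-\tfrac{10}9|\le\tfrac23,\qquad E[t(4(t-p)+2)]=4p,\qquad E(4(t-p)+2)^2=8p+4.$$
With $\nu=\sqrt{1+1/(2p)}$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{x\Psi_5}{p^2}\le-1+\Big(\frac1{\sqrt{2p}}+\frac\nu3\Big)^2+\frac{40}{9p}+\frac{2\nu\sqrt{8p+4}}{3p}.$$
The right side decreases in $p$ and is below $-0.099$ at $p=20$.

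Truncating the grid changes the choice only when $t/x\notin[2^{-j_0},2^{j_0}]$. By dominated convergence, the resulting change in $\Psi_5$ tends to zero uniformly on $\mathcal B$ as $j_0\to\infty$. Theorem 4 gives the first claim.

For large $j_0$, the interior of $\mathcal B$ contains a sphere $p/x=3\cdot2^{j-1}$ with $|j|<j_0$. All its points are ties, so Theorem 3 and (3) give the second claim. ∎

## Appendix B: Technical Lemmas

Let $\Delta_1,\dots,\Delta_d$ be a Frobenius-orthonormal basis of the span of $\mathcal P_n-\mathcal P_n$. Put $t_a=\operatorname{Tr}(T\Delta_a)$ and $q_a(P)=\operatorname{Tr}(P\Delta_a)$. Define
$$\Phi(x)=\max_{P\in\mathcal P_n}\big\{2x^Tq(P)-\|P\theta\|^2\big\},$$
$$\nabla_a^2\Phi(x;\delta)=\Phi(x+\delta\mathbf e_a)+\Phi(x-\delta\mathbf e_a)-2\Phi(x)\ge0.$$

**Lemma B1.** *Let $\widehat P$ minimize (6) with an $\ell$-Lipschitz $h$, and let $P^0$ minimize it with $h=0$. Then*
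$$\ell\,\|\widehat P-P^0\|_F\le\sum_{a=1}^d\nabla_a^2\Phi(t;\sqrt d\,\ell).$$
*Moreover, $\int_{\mathbb R}\nabla_a^2\Phi(x;\delta)\,dx_a\le C\delta^2$ for all values of the other coordinates.*

*Proof.* On $\mathcal P_n$, the functions $\operatorname{Tr}(PT)$ and $t^Tq(P)$ differ by a constant. Let $b=\|\widehat P-P^0\|_F>0$. Then $P^0$ attains $\Phi(t)$, and $\widehat P$ attains it up to $\ell b$. Put $v=\ell(q(\widehat P)-q(P^0))/b$. Using $\widehat P$ at $t+v$ and $P^0$ at $t-v$ gives
$$\Phi(t+v)+\Phi(t-v)-2\Phi(t)\ge2\ell b-\ell b=\ell b.$$
The left side is convex, even and nonnegative in $v$, and $v$ lies in the convex hull of the points $\pm\sqrt d\,\ell\,\mathbf e_a$. This proves the first claim. The integral equals $\delta^2$ times the total increase of the slope of $\Phi$ along the line. That increase is bounded because $\Phi$ is Lipschitz. ∎

**Lemma B2.** *Let $Y_1,\dots,Y_d,Z$ be polynomials of degree at most two in a standard Gaussian vector, with second moments at most $C_1$. Suppose that for some $k\ge2d+1$ and every unit vector $v$, the quadratic part of $v^TY$ has at least $k$ eigenvalues of modulus at least $c_1/\sqrt k$. Then the measure $E[e^{cZ};\,Y\in dy]$ has density at most $Ce^{-c'\|y\|}$, where the positive constants $c,c',C$ depend only on $d,c_1,C_1$.*

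*Proof.* Let $G=Z\pm Y_a$. Its mean, its linear coefficient and the Frobenius norm of its quadratic part are bounded. For small $c$, weighting the Gaussian law by $e^{cG}$ therefore gives a Gaussian measure of bounded total mass, with covariance between $I/2$ and $2I$. In its standardized coordinates, the quadratic part of $v^TY$ has $k$ eigenvalues of modulus at least $c_1/(2\sqrt k)$.

For a standard normal $g$ and real $\lambda,b$, we have $|Ee^{i(\lambda g^2+bg)}|\le(1+4\lambda^2)^{-1/4}$. So the Fourier transform of the weighted law of $Y$ at $\varpi\in\mathbb R^d$ has modulus at most
$$C\big(1+c_1^2\|\varpi\|^2/k\big)^{-k/4}.$$
This bound decreases in $k$ and is integrable for $k=2d+1$. Hence $e^{\pm cy_a}E[e^{cZ};\,Y\in dy]$ has a bounded density. For each $y$, choose the most favorable index $a$ and sign. ∎

**Lemma B3.** *Under Assumption 2 there is a constant $k_0$ with the following property. If $2d+2\le r\le n/k_0$ and $\Delta$ is symmetric with $\|\Delta\|_F=1$, then the matrix $B_\Delta$ in (A4) has at least $\max(2d+1,r/4)$ eigenvalues of modulus at least $c/r$.*

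*Proof.* First let $r\ge r_1:=\max(8p,8d+4)$. At least half of the folds have $\delta_s^2\le2C_0/(nr)\le2C_0/(k_0r^2)$. For these folds,
$$r\,\Gamma_s^{1/2}M_s\Gamma_s^{1/2}=\tau\Delta+O(k_0^{-1/2}).$$
Since $\|\Delta\|\ge p^{-1/2}$, for large $k_0$ each corresponding block $U_sM_sU_s^T$ has an eigenvalue of modulus at least $c/r$. The matrix $B_\Delta$ differs from the block diagonal matrix by a matrix of rank at most $2p$. So it has at least $r/2-2p\ge r/4\ge2d+1$ such eigenvalues.

Now let $r<r_1$. As $n\to\infty$, the covariance of $(g_s)_s$ tends to $r^{-1}(I_r-\mathbf 1\mathbf 1^T/r)\otimes I_p$, and $M_s\to\tau\Delta$. Apart from zeros, the eigenvalues of $B_\Delta$ thus approach those of $\Delta/(r-1)$, each repeated $r-1$ times, uniformly in $\Delta$. Finally, $r-1\ge\max(2d+1,r/4)$. ∎
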